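# When Ownership Inference Can Be Eliminated from Verification of Programs with Pointer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Sakayori and Kobayashi verify programs with pointer arithmetic by first inferring fractional ownerships from templates and then solving constrained Horn clauses (CHCs) over the integers. We study when the first phase, which is their bottleneck, can be replaced by tracking a bounded number of memory locations. For programs without nested pointers, sound CHCs that track one cell, generated from the program alone, have a solution whenever the program is typable, whatever its ownership functions. For pointer depth $d$ and typings whose nonzero ownerships exceed $1/m$, where $m\ge2$, it suffices to track $md$ heap cells or stack frames. For $d\ge2$ this number is optimal. Without a lower bound on the fractions, and with arrays of variable size, there is a typable program of depth two that has no first-order invariant whose quantifiers range over the occupied locations.

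**Keywords:** Ownership Types, Fractional Permissions, Constrained Horn Clauses, Quantified Invariants

## 1 Introduction

Many automated verifiers reduce a program to constrained Horn clauses (CHCs), and CHC solvers tend to work best when the predicates range over integers rather than arrays. Ownership types are a successful way to obtain such clauses from pointer programs. ConSORT [16] combines refinement types with fractional ownerships [4]. Tanaka, Sakayori and Kobayashi [15] extended it to pointer arithmetic, and Fujiwara et al. [9] extended it further to nested arrays. In all three methods, the clauses can be generated only after the ownerships have been inferred. We ask whether that inference is needed.

**Review of Ownership-Based Verification.** In [15], a pointer $p$ has a type $(\lambda i.\tau)\ \mathbf{ref}^r$. Here $\tau$ describes the cell $p[i]$, and $r(i)\in[0,1]$ is the ownership of that cell. Reading needs a positive ownership, writing needs ownership 1, and the ownerships held for any one cell add up to at most 1. Their running example is essentially

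```
init(x,p) = if x > 0 then (p := 0; init(x-1, p ⊞ 1))
```

where $\boxplus$ is pointer addition and `p := 0` writes through $p$. Its type says that it owns the indices $0,\dots,x-1$ and leaves zeros there.

To infer such types, Tanaka et al. restrict every ownership function to be constant on one interval with affine end points, and zero elsewhere. They solve the resulting $\exists\forall$ constraints by sampling. They report that this phase is the bottleneck of their tool, and they exhibit a typable program that no choice of intervals can handle. The procedure of Fujiwara et al. also relies on templates.

**Our Results in This Paper.** Integer clauses can also be obtained by following one arbitrary cell through the execution [13]. Let $S(x,p,a,u,v)$ mean that `init(x,p)` changes the contents of address $a$ from $u$ to $v$. Ignoring bounds checks, we get

$$x\le0\Rightarrow S(x,p,a,u,u),$$
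$$x>0\wedge S(x-1,\,p+1,\,a,\,(\text{if }a=p\text{ then }0\text{ else }u),\,v)\Rightarrow S(x,p,a,u,v).$$

These clauses mention no ownership. Yet the type of `init` solves them: let $S$ say that $v=0$ if $0\le a-p<x$, and that $v=u$ otherwise. The ownership function has moved from the clauses into their solution.

It is not evident that this works in general. Type soundness rests on a sum over all pointers in the heap and the call stack, whereas a predicate sees only a few locations. We prove the following.

1. **Without nested pointers, one cell suffices** (Theorem 4.1). Every typing yields a solution of a sound CHC system generated from the program alone. Recursion, variable-size arrays and arbitrary ownership functions are allowed.
2. **With nested pointers, $md$ locations suffice** if the pointer depth is at most $d$ and all nonzero ownerships exceed $1/m$, where $m\ge2$ (Theorem 4.2). A location is a heap cell or a stack frame. Every typing built from the templates of [15] or the ownership terms of [9] satisfies this hypothesis for some $m$.
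3. **The number $md$ is exact** for all $m,d\ge2$ (Theorem 5.2). Some such program has no universally quantified invariant over fewer locations, whatever predicates are allowed.
4. **Unbounded fractions can count** (Theorem 5.4). One typable program of depth two, with a variable-size array, has no first-order invariant over its occupied locations, even with quantifier alternation.

The positive results preserve the logic of the typing. Suppose that the typing uses quantifier-free linear arithmetic and finitely many rational ownerships. Then the solution in (1) is a quantifier-free linear formula of polynomial size. The same holds in (2) for fixed $d$, if one more location is tracked.

The translations are instances of known abstractions (Section 6); our contribution is their relationship to ownership types. The theorems guarantee that solutions exist, not that a particular solver finds them, and we have not implemented the method.

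Sections 2 and 3 define the language and the type system. Section 4 eliminates ownership inference, and Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Target Language

We use a control-flow-graph form of the language of [15], with nondeterministic choice and with variable-size allocation as in [9].

### 2.1 Syntax

Every variable has a *depth*. Integers have depth 0, and pointers to values of depth $j$ have depth $j+1$. The depth of a program is the largest depth of its variables. A program is *flat* if its depth is at most 1.

A program is a finite set of functions, including a function `main` without parameters. A function $f(\tilde x)$ is a finite graph of *program points*, with distinguished points $\mathit{entry}_f$ and $\mathit{exit}_f$. Each edge carries one of the commands

$$\mathbf{choose}\ x.\varphi\quad\ \mathbf{assert}(\varphi)\quad\ x=\mathbf{alloc}\ z\quad\ x=y\boxplus z\quad\ x=*y\quad\ x:=y$$
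$$\mathbf{alias}(x=y\boxplus z)\quad\ \mathbf{alias}(x=*y)\quad\ x=f(\tilde y).$$

Commands respect depths, $z$ is an integer variable or constant, and $\varphi$ is a formula over integer variables. The command $\mathbf{choose}\ x.\varphi$ binds $x$ to any integer satisfying $\varphi$. It expresses constants, arithmetic, input and branch conditions.

Each point $\ell$ has a set $V_\ell$ of variables in scope, which contains the parameters. At the entry it contains only the parameters, and at the exit only the parameters and a result variable $\mathit{res}$. A command on an edge from $\ell$ to $\ell'$ may bind a variable $x\notin V_\ell$, and $V_{\ell'}$ is a subset of the variables then available. In particular, parameters never change.

A point with an outgoing call has no other outgoing edge, and an exit has none. The pointer arguments of a call are distinct variables, as are the two pointers of an alias command.

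### 2.2 Operational Semantics

A *heap address* is a triple $\alpha=(j,b,i)$ of a depth, a block number $\mathit{blk}(\alpha)=b$ and an offset $\mathit{off}(\alpha)=i$. We put $(j,b,i)\boxplus z=(j,b,i+z)$. A value of depth 0 is an integer, and a value of depth $j+1$ is a heap address with first component $j$. A *stack address* is a natural number. A *location* is a heap address or a stack address.

A *register file* $R$ for $\ell$ assigns values to $V_\ell$. A *frame* is a pair $(\ell,R)$ where $\ell$ has an outgoing call. A *memory* $M$ maps each $(j,b,i)$ to a value of depth $j$ or to $\bot$, and each stack address to a frame or to $\bot$.

A *configuration* is a pair $(g,M)$. Its *control state* $g=(\ell,R,c,t)$ consists of a point, a register file, the next block number and the stack height. Initially $g=g_0=(\mathit{entry}_{\mathtt{main}},\emptyset,0,0)$ and $M$ is $\bot$ everywhere. Each step *accesses* at most one location:

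- Choice and pointer addition bind $x$ as expected. An assertion *fails* if its formula is false.
- $x=\mathbf{alloc}\ z$ binds $x$ to $(j,c,0)$, stores arbitrary values at $(j,c,i)$ for $0\le i<z$, and increments $c$. It does not depend on $M$, and we count it as accessing nothing.
- $x=*y$ accesses $R(y)$ and binds $x$ to its contents. $x:=y$ accesses $R(x)$ and stores $R(y)$ there. Both *fail* if the accessed address holds $\bot$.
- An alias command blocks unless its equation holds. The form $\mathbf{alias}(x=*y)$ accesses $R(y)$.
- A call accesses the stack address $t$, stores $(\ell,R)$ there, increments $t$ and enters the callee.
- A return from $f$ accesses $t-1$. This address must hold a frame that calls $f$ with arguments equal to the current parameters, as it always does in a run with $t>0$. The step resets the address to $\bot$, decrements $t$ and resumes the frame with the result.

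A program is *safe* if no run fails. As in [15], alias annotations are trusted: a wrong one stops the run without a failure. An *invariant* is a set of configurations that contains the initial one, is closed under steps, and contains no configuration that can fail in one step.

A *view* is a configuration whose memory has been restricted to finitely many locations. Views make steps by the same rules, provided that the accessed location is in $\mathit{dom}(M)$. Allocation ignores addresses outside $\mathit{dom}(M)$, so the domain never changes. The following is immediate from the rules.

**(R)** A step or failure of a configuration is also a step or failure of its restriction to any finite set that contains the accessed location.

## 3 Type System

We state the type system with values substituted for the integer variables. This makes our results independent of any syntax for ownership functions.

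### 3.1 Types

A type of depth 0 is a set of integers. A type $\tau$ of depth $j+1$ assigns to every $i\in\mathbb Z$ an ownership $r_\tau(i)\ge0$ and a type $\tau[i]$ of depth $j$. The type $\top$ is $\mathbb Z$ at depth 0. At other depths it has ownership 0 and contents $\top$ everywhere. All types must be *well formed*: $r_\tau(i)=0$ implies $\tau[i]=\top$.

On sets of integers, the sum $\tau+\tau'$ is intersection and subtyping $\tau\preceq\tau'$ is inclusion. On pointer types, the sum adds ownerships and contents index by index, and $\tau\preceq\tau'$ means that $r_\tau(i)\ge r_{\tau'}(i)$ and $\tau[i]\preceq\tau'[i]$ for all $i$. The shift $S^z\tau$ has at index $i$ what $\tau$ has at index $i-z$.

### 3.2 Typing Rules

A *typing* gives every point $\ell$ a set $\Phi_\ell$ of valuations of its integer variables. For every valuation $\eta$, it also gives an environment $\Gamma_\ell(\eta)$ for the pointer variables, with ownerships in $[0,1]$. We use a register file for its integer part when convenient.

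A point $\ell'$ *admits* $(\eta,\Gamma)$ if, after restriction to $V_{\ell'}$, we have $\eta\in\Phi_{\ell'}$ and $\Gamma(x)\preceq\Gamma_{\ell'}(\eta)(x)$ for every pointer $x$.

The entry of `main` must admit the empty pair. For each edge from $\ell$ to $\ell'$ and each $\eta\in\Phi_\ell$, put $\Gamma=\Gamma_\ell(\eta)$ and $r_y=r_{\Gamma(y)}$. The corresponding row of Figure 1 must then hold for some $\tau,\tau'$ that make the displayed environment well formed.

| Command | Premises | $\ell'$ admits |
|---|---|---|
| $\mathbf{choose}\ x.\varphi$ | | $\eta\{x\mapsto n\},\ \Gamma$, for all $n$ satisfying $\varphi$ |
| $\mathbf{assert}(\varphi)$ | $\eta\models\varphi$ | $\eta,\ \Gamma$ |
| $x=\mathbf{alloc}\ z$ | $\tau$ has ownership 1 on $[0,z-1]$, 0 elsewhere, and contents $\top$ | $\eta,\ \Gamma\{x\mapsto\tau\}$ |
| $x=y\boxplus z$ | $\Gamma(y)\preceq\tau+S^z\tau'$ | $\eta,\ \Gamma\{y\mapsto\tau,\ x\mapsto\tau'\}$ |
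| $\mathbf{alias}(x=y\boxplus z)$ | $\Gamma(y)+S^z\Gamma(x)\preceq\tau+S^z\tau'$ | $\eta,\ \Gamma\{y\mapsto\tau,\ x\mapsto\tau'\}$ |
| $x=*y$, integer $x$ | $r_y(0)>0$ | $\eta\{x\mapsto n\},\ \Gamma\{y[0]\mapsto\{n\}\}$, for all $n\in\Gamma(y)[0]$ |
| $x=*y$, pointer $x$ | $r_y(0)>0$ and $\Gamma(y)[0]\preceq\tau+\tau'$ | $\eta,\ \Gamma\{y[0]\mapsto\tau,\ x\mapsto\tau'\}$ |
| $\mathbf{alias}(x=*y)$ | $\Gamma(y)[0]+\Gamma(x)\preceq\tau+\tau'$ | $\eta,\ \Gamma\{y[0]\mapsto\tau,\ x\mapsto\tau'\}$ |
| $x:=y$, integer $y$ | $r_x(0)=1$ | $\eta,\ \Gamma\{x[0]\mapsto\{\eta(y)\}\}$ |
| $x:=y$, pointer $y$ | $r_x(0)=1$ and $\Gamma(y)\preceq\tau+\tau'$ | $\eta,\ \Gamma\{x[0]\mapsto\tau,\ y\mapsto\tau'\}$ |

**Figure 1.** Typing Rules. The update $\Gamma\{y[0]\mapsto\tau\}$ replaces the contents of $\Gamma(y)$ at index 0.

A call $x=f(\tilde y)$ has two conditions.

- The point $\mathit{entry}_f$ admits the values and types of $\tilde y$, renamed to the parameters.
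- For every $\eta_1\in\Phi_{\mathit{exit}_f}$ that agrees with the integer arguments, update $(\eta,\Gamma)$ by giving $\tilde y$ and $x$ the values and types that $\eta_1$ and $\Gamma_{\mathit{exit}_f}(\eta_1)$ give to the parameters and $\mathit{res}$. The point $\ell'$ admits the result.

A typing is *linear* if its sets of integers and valuations are given by quantifier-free formulas of linear integer arithmetic, and its ownerships by finite case distinctions over such formulas with rational constants as values. The formulas may mention the integer variables and the indices.

*Remark 1.* Every derivation of [15], under our convention on distinct variables, gives a typing. Put a point before and after each subexpression, and translate a pointer copy as $x=y\boxplus0$. Let $\Phi_\ell$ be the conjunction of the integer refinements at $\ell$, and let $\Gamma_\ell$ consist of the pointer types there. Function types supply these data at entries and exits.

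The first row of Figure 1 then covers T-Int, T-If and the integer case of T-Var, and the fourth covers T-AddPtr and the pointer case of T-Var. The other conditions are instances of T-Assert, T-MkArray, T-AliasAddPtr, T-Deref, T-AliasDeref, T-Assign and T-Call. T-Let is sequencing, and T-Sub is absorbed into admission. Our definition also lets inner ownerships depend on outer indices, as proposed in [9]. □

### 3.3 Soundness for Views

Fix a typing. We adapt the invariants of [15, 16] to views, in which most of the memory is invisible.

The *claims* of a pointer $v$ of type $\tau$ in a finite partial memory $M$ form a multiset, defined by induction on depth. For each $i$ with $r_\tau(i)>0$ there is a claim on the address $v\boxplus i$, with ownership $r_\tau(i)$ and type $\tau[i]$. If moreover $M(v\boxplus i)$ is defined and is a pointer, we include all its claims at type $\tau[i]$. We say that these *pass through* $v\boxplus i$.

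The claims of a view are those of:

- the current pointer variables, at the types $\Gamma_\ell(R)$; and
- for each frame $(\ell',R')$ in $M$, the pointer variables that are not arguments of its call, at the types $\Gamma_{\ell'}(R')$.

There are finitely many claims on each address $\alpha$. Let $\mathit{own}(\alpha)$ be the sum of their ownerships. If $\alpha$ holds integers, let $\mathit{val}(\alpha)$ be the intersection of their types, which is $\mathbb Z$ if there are none. Otherwise let $\mathit{val}(\alpha)$ be the set of all pointers of the appropriate depth. In either case $\bot\notin\mathit{val}(\alpha)$.

Let $A$ be a set of heap addresses that includes those in $\mathit{dom}(M)$. The view is *consistent on* $A$ if:

- **(W1)** $R\in\Phi_\ell$, and $R'\in\Phi_{\ell'}$ for every frame $(\ell',R')$ in $M$.
- **(W2)** $\mathit{own}(\alpha)\le1$ for all $\alpha\in A$.
- **(W3)** If $\alpha\in A$ and $\mathit{own}(\alpha)>0$, then $\mathit{blk}(\alpha)<c$. If also $\alpha\in\mathit{dom}(M)$, then $M(\alpha)\in\mathit{val}(\alpha)$.

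**Theorem 3.1 (Soundness for views).** *Let a view be consistent on $A$.*

1. *It cannot fail in one step, and all its successors are consistent on $A$.*
2. *Consider a step other than a call or return, and an address $\alpha\in A$ that is not in a block allocated by this step. Then $\mathit{own}(\alpha)$ does not increase, and the contents of $\alpha$ change only if $\mathit{own}(\alpha)=1$ before the step.*

The proof is a subject reduction argument, given in Appendix A.

## 4 Eliminating Ownership Inference

We write clauses over control states, locations and contents. For a fixed program, each of these is a tuple of integers of fixed length, with tags for program points and for $\bot$. A step of a view of fixed size is expressible in linear arithmetic together with the formulas $\varphi$ of the program. Thus all systems below are ordinary CHCs over the integers. We allow if-then-else terms in linear formulas.

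### 4.1 Flat Programs

Let $P$ be flat. We omit the stack height from control states. The predicate $I(g,\alpha,u,v)$ is meant to say that the current function can reach $g$ while the heap address $\alpha$ holds $v$, having held $u$ when the function was entered.

The system $\mathcal F(P)$ has the initial clause

$$I(g_0,\alpha,\bot,\bot).\tag{F1}$$

For steps $(g,\{\alpha\mapsto v,\beta\mapsto w\})\to(g',M')$ of views, other than calls and returns, it has

$$I(g,\alpha,u,v)\wedge I(g,\beta,u',w)\Rightarrow I(g',\alpha,u,M'(\alpha)).\tag{F2}$$

Here $v=w$ is required if $\alpha=\beta$. If the view fails, the head of (F2) is $\mathit{false}$. For a call $x=f(\tilde y)$ from $\ell$ to $\ell'$, with $R_f=\{\tilde x\mapsto R(\tilde y)\}$, the system has

$$I((\ell,R,c),\alpha,u,v)\Rightarrow I((\mathit{entry}_f,R_f,c),\alpha,v,v),\tag{F3}$$

$$\begin{aligned}&I((\ell,R,c),\alpha,u,v)\wedge I((\mathit{exit}_f,R_f\{\mathit{res}\mapsto w\},c'),\alpha,v,v')\\&\qquad\Rightarrow I((\ell',R\{x\mapsto w\},c'),\alpha,u,v').\end{aligned}\tag{F4}$$

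Each edge gives at most two clauses, each with at most two atoms in its body.

**Theorem 4.1 (One cell suffices).** *Let $P$ be flat.*

1. *If $\mathcal F(P)$ has a solution, then $P$ is safe.*
2. *Every typing of $P$ yields a solution of $\mathcal F(P)$. A linear typing yields a quantifier-free linear solution of size polynomial in the sizes of $P$ and the typing.*

*Proof.* (1) Fix a solution and a run. We show by induction on the run that $I(g,\alpha,u,v)$ holds for every active function call and every $\alpha$. Here $u$ is the contents of $\alpha$ when that function was entered. For the running function, $g$ and $v$ are the present control state and contents. For a suspended function, they are those at the moment of its pending call.

Clause (F1) starts the induction, (F3) handles calls, and (F4) handles returns. The other steps follow from (F2) and (R), taking $\beta$ to be the accessed address if there is one. The same argument excludes failures.

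(2) In a flat program no claim passes through a cell. Hence, for a view without frames, $o=\mathit{own}(\alpha)$ and $\mathit{val}(\alpha)$ depend only on $g$ and $\alpha$. Explicitly,

$$o=\sum_{x\,:\,\mathit{blk}(R(x))=\mathit{blk}(\alpha)}r_x\bigl(\mathit{off}(\alpha)-\mathit{off}(R(x))\bigr).$$

Let $o_0$ be the same sum for the parameters of the current function, at their entry types. It is constant during a function call. Define $I(g,\alpha,u,v)$ as the conjunction of:

- **(a)** $R\in\Phi_\ell$, $\ o\le1$, and $o>0\Rightarrow v\in\mathit{val}(\alpha)$.
- **(b)** $\mathit{blk}(\alpha)\ge c\Rightarrow v=\bot$.
- **(c)** $u\ne\bot\Rightarrow\bigl(v\ne\bot\ \wedge\ o\le o_0\ \wedge\ (o_0<1\Rightarrow v=u)\bigr)$.

Condition (c) replaces the sum over the stack. It says that a function gains no ownership of an existing cell, and changes the cell only if it received all of it. For a linear typing, clearing denominators gives a formula of the stated form and size.

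*Clauses (F1) and (F3).* Clause (F1) is immediate. In (F3), admission at the entry gives (a), and (b) is unchanged. Condition (c) holds because $o=o_0$ and the two contents coincide.

*Clause (F2).* By (a) and (b) for $\alpha$ and $\beta$, the view is consistent on $\{\alpha,\beta\}$. Theorem 3.1(1) excludes failure and gives (a) for the successor.

If $\alpha$ lies in a block allocated by the step, then $v=\bot$ by (b) and $u=\bot$ by (c). Both (b) and (c) hold vacuously afterwards.

Otherwise Theorem 3.1(2) shows that $o$ does not increase. If the contents of $\alpha$ are unchanged, (b) and (c) are preserved. If they change, the step is a write and $o=1$. Then the new contents are not $\bot$, we have $\mathit{blk}(\alpha)<c$, and $u\ne\bot$ implies $o_0\ge1$. Again (b) and (c) hold.

*Clause (F4).* Let $\kappa$ be the ownership of $\alpha$ held by the caller's variables that are not arguments. Let $o_{\mathrm{in}}$ and $o_{\mathrm{out}}$ be the callee's ownerships at entry and exit, and let $o'$ be the ownership at $\ell'$. The rule for calls gives membership in $\Phi_{\ell'}$ and

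$$\kappa+o_{\mathrm{in}}\le o\le1,\qquad o'\le\kappa+o_{\mathrm{out}}.$$

It also shows that the new $\mathit{val}(\alpha)$ contains every integer allowed by both the retained claims and the callee's claims at exit. Condition (b) comes from the callee's premise.

If $v=\bot$, then $\kappa=0$ and $u=\bot$. So (a) comes from the callee, and (c) is vacuous.

If $v\ne\bot$, the callee's condition (c) gives $v'\ne\bot$ and $o_{\mathrm{out}}\le o_{\mathrm{in}}$. Hence $o'\le o\le1$. The callee's claims allow $v'$ by its condition (a). If there is a retained claim, then $\kappa>0$, so $o_{\mathrm{in}}<1$ and $v'=v$. Thus the retained claims also allow $v'$, which proves (a). For (c), suppose $u\ne\bot$. Then $o'\le o\le o_0$. If $o_0<1$, then $o_{\mathrm{in}}<1$, and so $v'=v=u$. ∎

*Remark 2.* The tool of [15] inserts $\mathbf{alias}(x=y\boxplus z)$ at the end of the scope of a binding $x=y\boxplus z$. Our clauses may treat these annotations as no-ops. The equations of the enclosing bindings hold throughout their scopes, so they can be conjoined to the solution, and they imply the inserted annotations. □

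### 4.2 Nested Pointers

For an arbitrary program $P$ and $k\ge1$, the system $\mathcal C_k(P)$ has one predicate $I(g,e_1,\dots,e_k)$. Each $e_i=(\alpha_i,v_i)$ is a location with its contents. The initial clause asserts $I(g_0,(\alpha_1,\bot),\dots,(\alpha_k,\bot))$.

For steps $(g,\{e_0,\dots,e_k\})\to(g',\{e'_0,\dots,e'_k\})$ of views, including calls and returns, the system has

$$I(g,e_1,\dots,e_k)\wedge\bigwedge_{i=1}^kI(g,e_1,\dots,e_{i-1},e_0,e_{i+1},\dots,e_k)\Rightarrow I(g',e'_1,\dots,e'_k).$$

Here $e_i'$ has the same location as $e_i$. Locations may repeat, but equal locations must have equal contents. If the view fails, the head is $\mathit{false}$. The system has size polynomial in $k$ and the size of $P$.

An invariant is *$k$-universal* if, for some relation $I$, it equals

$$\{(g,M)\mid I(g,(\alpha_1,M(\alpha_1)),\dots,(\alpha_k,M(\alpha_k)))\text{ for all locations }\alpha_1,\dots,\alpha_k\}.\tag{U}$$

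**Theorem 4.2 ($md$ locations suffice).**

1. *Every solution of $\mathcal C_k(P)$ defines a $k$-universal invariant. In particular, $P$ is safe if there is a solution.*
2. *Let $d\ge1$ and $m\ge2$ be integers. If $P$ has depth at most $d$ and a typing whose nonzero ownerships all exceed $1/m$, then $\mathcal C_{md}(P)$ has a solution.*
3. *If that typing is linear, then $\mathcal C_{md+1}(P)$ has a quantifier-free linear solution. For fixed $d$, its size is polynomial in $m$ and the sizes of $P$ and the typing.*

The key point is that a violation of consistency has a small witness. Call a view *consistent* if it is consistent on all heap addresses. Call it *weakly consistent* if it is consistent on the heap addresses in its own domain.

**Lemma 4.3.** *Under the hypothesis of Theorem 4.2(2), a view is consistent if and only if all its restrictions to at most $md$ locations are. The same holds for weak consistency with $md+1$ locations.*

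*Proof.* Restriction only removes claims and frames, so it preserves both properties.

Conversely, a violation of (W1) involves at most one location. A claim starts in at most one frame of $M$ and passes through at most $d-1$ cells. It survives restriction to these at most $d$ locations.

A violation of (W3) is witnessed by one claim and its target, so by at most $d+1\le md$ locations.

Suppose that (W2) is violated at $\alpha$. If there are at most $m$ claims on $\alpha$, keep them all. Otherwise keep any $m$ of them, whose ownerships add up to more than 1. This takes at most $md$ locations. For weak consistency, keep $\alpha$ as well. ∎

*Proof of Theorem 4.2.* (1) The initial configuration belongs to (U). Consider a step or failure of a member of (U), and any locations $\alpha_1,\dots,\alpha_k$. Let $\alpha_0$ be the accessed location, or any location if there is none. All $k+1$ premises hold, and the clause applies by (R). So there is no failure, and the successor belongs to (U).

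(2) Put $k=md$, and let $I$ say that its arguments form a consistent view. The initial clause holds because there are no claims.

In a step clause, every set of at most $k$ locations among $\alpha_0,\dots,\alpha_k$ is covered by one premise. By Lemma 4.3, the whole view $(g,\{e_0,\dots,e_k\})$ is consistent. By Theorem 3.1, it does not fail and its successor is consistent. The head is a restriction of that successor.

(3) Repeat the argument with $k=md+1$ and weak consistency. It remains to write this property as a formula.

A claim on a tracked address is determined by its starting variable, in the current state or a tracked frame, and by a sequence of at most $d$ tracked addresses ending with its target. To count each claim once, use only the first occurrence of each location in the tuple. The sequence is a path exactly when each pointer along it agrees with the next address in depth and block. Its indices are the differences of the offsets.

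Substituting these differences into the types gives the ownership and the refinement of the claim. There are at most $d(k+1)k^d$ sequences for each program point and variable. Thus (W1)–(W3) become a quantifier-free linear formula of the stated size, after clearing denominators. ∎

A linear typing has finitely many ownership values, so the theorem applies to it for some $m$. A verifier need not know $m$, since it can try $k=1,2,\dots$ in parallel. If all ownerships are 0 or 1, then $k=2d$ suffices.

### 4.3 Other Ownership Models

Fix a nonempty set $U$, and call its subsets *shares*. The sum of disjoint shares is their union, and every other sum is a new greatest element. Shares are ordered by inclusion, with $0=\emptyset$ and $1=U$. The tree shares of Dockins et al. [6] are of this kind. A *share typing* is defined as in Section 3, with shares in place of numbers in $[0,1]$.

**Corollary 4.4.** *If a program $P$ of depth at most $d\ge1$ has a share typing, then $\mathcal C_{2d}(P)$ has a solution, however finely the shares are split.*

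*Proof.* The proof of Theorem 3.1 uses only three facts about ownerships. They form a partially ordered commutative monoid, 0 is least, and $1+q\le1$ implies $q=0$. These facts hold for shares. A sum of shares that is not at most 1 contains two overlapping terms. Hence Lemma 4.3 and Theorem 4.2(2) go through with $m=2$. ∎

## 5 Lower Bounds

For $n\ge1$ and $d\ge2$, let $P_{n,d}$ be the program in Figure 2, in which $n$ is a constant. It has depth $d$. Let $P_\infty$ be the variant that chooses $n\ge1$ nondeterministically and omits `hide`, `wrap` and `link`. It has depth 2.

```
main() =
  a = alloc 1; a := 0; b = alloc 1; b := 1; p = alloc 2n;
  fill(n,0,0,p,a,b); hide(n,0,p,a,b); scan(n,0,0,p,a)

fill(n,i,j,p,a,b) = if i+j < 2n then
  if j = n or (i < n and ?) then (p[i+j] := a; fill(n,i+1,j,p,a,b))
  else (p[i+j] := b; fill(n,i,j+1,p,a,b))

scan(n,i,j,p,a) = if i < 2n then
  u = p[i]; assert(*u <= 1);
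  if *u <= 0 and j < n then
    (alias(u = a ⊞ 0); (if j+1 = n then a := 2); scan(n,i+1,j+1,p,a))
  else scan(n,i+1,j,p,a)

hide(n,i,p,a,b) = if i < 2n then
  x = wrap(n,i,p,a,b); hide(n,i+1,p,a,b);
  p[i] := *...*x                              // d-1 dereferences

wrap(n,i,p,a,b) =
  u = p[i]; p[i] := a;
  if *u <= 0 then return link_1(u,b) else return link_1(u,a)

link_j(u,v) =                                 // for 1 <= j < d
  s = alloc 2; t = s ⊞ 1;
  if ? then (s := u; t := v; return link_{j+1}(s,t))
  else (s := v; t := u; return link_{j+1}(t,s))

link_d(u,v) = return u
```

**Figure 2.** The Program $P_{n,d}$. The symbol `?` is a nondeterministic condition. An access to `p[i]` binds $q=p\boxplus i$, accesses $q$, and executes $\mathbf{alias}(q=p\boxplus i)$. Functions without `return` yield 0.

The function `fill` stores $n$ copies of $a$ and $n$ copies of $b$ in the array, in any order. The function `hide` moves each entry to the end of a chain of pointers that starts in a stack frame, and later restores it. The function `scan` overwrites the cell $a$ once it has met $n$ copies of $a$. Its assertion holds because no further copy exists.

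No alias annotation ever blocks in a run, since the cell $b$ always holds 1. The type system proves safety by giving each copy ownership $1/n$.

**Lemma 5.1.** *$P_{n,d}$ has a linear typing in which every ownership is a multiple of $1/n$. The program $P_\infty$ also has a typing.*

The types are given in Appendix B.

**Theorem 5.2 (Optimality).** *Let $m,d\ge2$. The program $P_{m-1,d}$ has depth $d$ and a linear typing whose nonzero ownerships exceed $1/m$, but it has no $k$-universal invariant for $k<md$. In particular, $\mathcal C_k(P_{m-1,d})$ has no solution for $k<md$.*

*Proof.* Put $n=m-1$. The typing comes from Lemma 5.1.

Consider the configurations at the entry of `hide(n,2n,p,a,b)`. They all have the same control state and the same allocated addresses, and every entry of $p$ has been overwritten with $a$. They differ only in the pointers $x_0,\dots,x_{2n-1}$ held in the frames of `hide`, and in the blocks allocated by `link`.

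For $0\le i<2n$, put $(y^0_{i,1},y^1_{i,1})=(a,b)$. For $1\le j<d$, let $y^0_{i,j+1}$ and $y^1_{i,j+1}$ be the two addresses allocated by `link_j` for entry $i$. For a bit matrix $E\in\{0,1\}^{2n\times d}$, define a configuration $K_E$ of the above form by

$$M(y^\varepsilon_{i,j+1})=y_{i,j}^{\,\varepsilon\oplus E_{i,j}}\quad(1\le j<d,\ \varepsilon\in\{0,1\}),\qquad x_i=y_{i,d}^{\,E_{i,d}}.$$

Call a row *even* if its bits have even sum. Dereferencing $x_i$ exactly $d-1$ times gives $a$ if row $i$ is even, and $b$ otherwise.

*If $E$ has exactly $n$ even rows, then $K_E$ is reachable.* Let `fill` put $a$ at the even rows. For row $i$, put $\varepsilon_j=E_{i,j}\oplus\dots\oplus E_{i,d}$. Then `link_1` is called with $u=y_{i,1}^{\varepsilon_1}$, and with $v$ the other member of the pair. In `link_j`, choose the branch that stores $u$ at $y_{i,j+1}^{\varepsilon_{j+1}}$. This produces the bit $\varepsilon_j\oplus\varepsilon_{j+1}=E_{i,j}$, and the pointer finally returned is $y_{i,d}^{E_{i,d}}$.

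*If $E$ has exactly $n+1$ even rows, then execution from $K_E$ fails.* The frames of `hide` write $n+1$ copies of $a$ into $p$. After the first $n$ of them, `scan` writes 2 to $a$. The last copy violates the assertion.

Now fix $E$ with $n+1$ even rows, and suppose that there is a $k$-universal invariant with $k<md$, given by a relation $I$. Each bit of $E$ affects only one block or one frame, and different bits affect disjoint sets of locations. The even rows contain $(n+1)d=md$ bits. Hence, given any $k$ locations, some bit in an even row affects none of them.

Flipping that bit gives a matrix $E'$ with $n$ even rows. The configuration $K_{E'}$ is reachable, and it agrees with $K_E$ on the control state and the given locations. So $I$ holds for these locations in $K_E$. As they were arbitrary, $K_E$ belongs to the invariant. This is impossible, because execution from $K_E$ fails. ∎

Combining the bounds separates the ownership models themselves.

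**Corollary 5.3.** *For $n,d\ge2$, the program $P_{n,d}$ is typable with multiples of $1/n$. It has no typing whose nonzero ownerships all exceed $1/n$, and no share typing.*

*Proof.* By Theorem 4.2 and Corollary 4.4, such typings would give solutions of $\mathcal C_{nd}$ and $\mathcal C_{2d}$, respectively. Both $nd$ and $2d$ are less than $(n+1)d$, contradicting Theorem 5.2. ∎

For $P_\infty$, even existential quantifiers do not help. Call an invariant *first-order* if it is defined by a first-order formula whose quantifiers range over the *occupied* locations, that is, those with $M(\alpha)\ne\bot$. Its atoms may be arbitrary relations among the control state, the quantified locations and their contents.

**Theorem 5.4 (Fractions can count).** *The typable program $P_\infty$ has no $k$-universal invariant for any $k$, and no first-order invariant.*

The *average sensitivity* of a Boolean function is the expected number of bits whose flip changes its value, for a uniformly random input. We use Boppana's theorem [3]: for fixed $D$, a function computed by an unbounded fan-in AND/OR/NOT circuit of depth $D$ and size $s$ has average sensitivity $O((\log s)^{D-1})$.

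*Proof.* Fix $n$. For $w\in\{0,1\}^{2n}$, let $K_w$ be the configuration in `main` between `fill` and `scan` in which $p[i]$ is $a$ if $w_i=1$, and $b$ otherwise. These configurations have the same control state and the same $2n+2$ occupied locations. If $w$ has $n$ ones, then $K_w$ is reachable. If $w$ has $n+1$ ones, then execution from $K_w$ fails. Every invariant therefore contains the former and excludes the latter.

Take $n\ge k$ and $w$ with $n+1$ ones. Any $k$ locations miss some entry with $w_i=1$, and flipping it gives a reachable configuration. As in Theorem 5.2, there is no $k$-universal invariant.

Suppose that a first-order formula defines an invariant, and let $h_n(w)$ be its truth value at $K_w$. Expand each quantifier into a conjunction or disjunction over the $2n+2$ locations. Each instance of an atom depends on a bounded number of bits of $w$, so it has a disjunctive normal form of bounded size. Thus $h_n$ has circuits of constant depth and polynomial size. By Boppana's theorem, its average sensitivity is $(\log n)^{O(1)}$.

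On the other hand, if $w$ has $n$ ones, flipping any of its $n$ zeros changes $h_n$. The average sensitivity is therefore at least

$$n\binom{2n}{n}4^{-n}\ \ge\ \frac{\sqrt n}{2}.$$

This is a contradiction for large $n$. ∎

*Remark 3.* These lower bounds concern invariants of the program as given. They do not exclude encodings that first add auxiliary state, such as reference counts or time stamps. □

## 6 Related Work

The type system and the invariants behind Theorem 3.1 are due to Toman et al. [16] and Tanaka et al. [15]. The dependence of inner ownerships on outer indices is due to Fujiwara et al. [9]. Dohrau et al. [7] infer permissions for array programs. RustHorn [12] and the method of Nakayama et al. [14] use a given or inferred ownership discipline to remove pointers. Our clauses are generated without such a discipline, and a typing is used only to show that they have a solution.

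The translations in Section 4 are instances of the cell morphing of Monniaux and Gonnord [13] and the quantifier instantiation of Bjørner et al. [2]. In $\mathcal C_k$, the stack is treated as one more array. Braine et al. [5] study completeness of such transformations with respect to the invariants that an abstraction can express. Our question is whether a typing yields such an invariant, and with how many cells. We know of no earlier theorem on this question.

We take the term *view* from Abdulla et al. [1]. Hoenicke et al. [10] study a hierarchy of thread-modular proofs indexed by the number of tracked threads, together with its incompleteness. The indistinguishability argument in Theorem 5.2 is of the same kind.

Kahsai et al. [11] describe heap objects by uninterpreted predicates. Esen et al. [8] obtain a sound and complete encoding by indexing such predicates with time, for a deterministic language without pointer arithmetic. Their completeness theorem gives a set-theoretic solution for every safe program, and that solution need not be expressible in linear arithmetic. Our results concern only typable programs, but they turn a linear typing into a linear solution of controlled size.

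## 7 Conclusion

Ownership inference can be eliminated for flat programs, with one tracked cell and no restriction on ownership functions. For depth $d\ge2$ and nonzero ownerships above $1/m$, with $m\ge2$, exactly $md$ tracked locations are needed in the worst case. With unbounded fractions and variable-size nested arrays, ownership types can prove safety where no first-order invariant over occupied locations exists. It remains to evaluate the translations with existing solvers, and to treat polymorphic function types and recursive data types.

## A Proof of Soundness for Views

The *footprint* of a multiset of claims is the pair of functions $(\mathit{own},\mathit{val})$ that it determines. Footprints are added by adding ownerships and intersecting value sets. The footprint of no claims is written 0. We write $F\preceq F'$, and call $F'$ *weaker*, if $\mathit{own}\ge\mathit{own}'$ and $\mathit{val}\subseteq\mathit{val}'$ everywhere. Conditions (W2) and (W3) are preserved under weakening.

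Let $[\![v:\tau]\!]_M$ be the footprint of the claims of $v$ at type $\tau$. Let $[\alpha\mapsto q,\sigma]$ be that of a single claim. Then

$$[\![v:\tau]\!]_M=\sum_{i\in\mathbb Z}\Bigl([v\boxplus i\mapsto r_\tau(i),\tau[i]]+[\![M(v\boxplus i):\tau[i]]\!]_M\Bigr).\tag{A}$$

The second term is 0 unless $M(v\boxplus i)$ is defined and is a pointer. Indices with $r_\tau(i)=0$ contribute 0, because then $\tau[i]=\top$, and $\top$ gives no claims.

**Lemma A.1.**

1. *$[\![v:\tau+\tau']\!]_M=[\![v:\tau]\!]_M+[\![v:\tau']\!]_M$ and $[\![v\boxplus z:\tau]\!]_M=[\![v:S^z\tau]\!]_M$. If $\tau\preceq\tau'$, then $[\![v:\tau]\!]_M\preceq[\![v:\tau']\!]_M$.*
2. *Changing the contents of addresses at which $[\![v:\tau]\!]_M$ has ownership 0 does not change $[\![v:\tau]\!]_M$.*

*Proof.* Single claims are additive and monotone in their ownership and type. So (1) follows from (A) by induction on depth, and by reindexing for the shift. For (2), the definition of claims consults $M$ only at addresses that carry a claim. ∎

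*Proof of Theorem 3.1.* By (W1), the typing rule for the step applies. In each case we examine the pair $(\eta,\Gamma)$ that the rule requires the next point to admit. Admission gives (W1) for the new control state and only weakens the footprint. So it suffices to check (W2), (W3) and part (2) for that pair.

**Choice and assertion.** The footprint is unchanged. An assertion holds by the premise of its rule.

**Pointer addition and $\mathbf{alias}(x=y\boxplus z)$.** After the step, $R(x)=R(y)\boxplus z$. Thus $x$ and $y$ together contribute $[\![R(y):\tau+S^z\tau']\!]_M$. Before the step, the contribution was that of $R(y)$ at the type on the left of the premise. By Lemma A.1(1), the footprint is weakened.

**Reading.** Put $\alpha=R(y)$, which is in $\mathit{dom}(M)$ because it is accessed. Since $r_y(0)>0$, condition (W3) gives $M(\alpha)\in\mathit{val}(\alpha)$. So the step does not fail.

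If $M(\alpha)$ is an integer $n$, then $n\in\Gamma(y)[0]$, and the rule applies to $n$. Only $\mathit{val}(\alpha)$ changes, and it still contains $n$.

If $M(\alpha)$ is a pointer, the term $[\![M(\alpha):\Gamma(y)[0]]\!]_M$ in (A) is replaced by $[\![M(\alpha):\tau]\!]_M+[\![M(\alpha):\tau']\!]_M$. This is weaker by Lemma A.1(1).

**The command $\mathbf{alias}(x=*y)$.** A step requires $M(R(y))=R(x)$. By (A), it replaces $[\![R(x):\Gamma(y)[0]+\Gamma(x)]\!]_M$ with the weaker $[\![R(x):\tau+\tau']\!]_M$.

**Writing.** Put $\alpha=R(x)$ and $\sigma=\Gamma(x)[0]$. The step does not fail, by (W3) and $r_x(0)=1$. The old footprint is

$$[\alpha\mapsto1,\sigma]+[\![M(\alpha):\sigma]\!]_M+G,$$

where $G$ comes from the other indices of $x$, the other variables and the frames. By (W2), $G$ has no claim on $\alpha$. By Lemma A.1(2), the write changes none of the summands of $G$.

If $y$ is an integer, the new footprint is $[\alpha\mapsto1,\{R(y)\}]+G$. If $y$ is a pointer, its contribution to $G$ is split between $y$ and the written cell. By Lemma A.1(1), the new footprint is then weaker than $[\alpha\mapsto1,\tau]+G$.

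In both cases $\alpha$ has ownership 1 and holds an allowed value. At all other addresses the footprint is weakened and the contents are unchanged.

**Allocation.** By (W3), every address of $A$ in block $c$ has ownership 0. This includes all addresses of $\mathit{dom}(M)$ whose contents change. So the old footprint is unchanged, by Lemma A.1(2). The new variable adds one claim, of ownership 1 and type $\top$, on each allocated address. These addresses now hold values wherever $M$ is defined, and their block is below the new counter.

**Call.** The stored frame satisfies (W1), because $R\in\Phi_\ell$. Variables that are not arguments contribute as before, now through that frame. Each pointer argument contributes once, through the corresponding parameter and at a weaker type. Discarding any previous contents of the stack address only weakens the footprint.

**Return.** The accessed frame satisfies (W1), so the rule for its call applies. The current valuation belongs to $\Phi_{\mathit{exit}_f}$, and the current parameters equal the frame's arguments. The environment that the rule passes to the next point consists of the frame's retained types and the callee's exit types, attached to the same pointers as before. The frame is removed, so the total footprint is unchanged.

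Only allocation increases an ownership, and only in the new block. The only other step that changes the heap is a write, and it changes an address of ownership 1. This proves part (2). ∎

## B Typing the Programs of Section 5

*Proof of Lemma 5.1.* We use the following types. Each has ownership 0 at the indices not mentioned.

- $\theta(q)$ has ownership $q$ at index 0, with contents $\{\nu\mid\nu\le1\}$. We put $\theta(0)=\top$.
- $\iota(q)$ has ownership $q$ at index 0, with contents $\mathbb Z$.
- $\theta_1=\theta(1/n)$, and $\theta_{j+1}$ has ownership 1 at index 0, with contents $\theta_j$.
- $\pi(l,h)$ has ownership 1 on $[0,2n-1]$. Its contents are $\theta_1$ at those indices that lie in $[l,h-1]$, and $\top$ at the others.

The function types are as follows. Pointers that are not listed have type $\top$, and $n\ge1$ is assumed throughout.

| Function | Precondition | Types at entry | Types at exit |
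|---|---|---|---|
| `fill` | $0\le i,j\le n$ | $p:\pi(0,i+j)$, $\ a:\theta(1-i/n)$, $\ b:\theta(1-j/n)$ | $p:\pi(0,2n)$ |
| `hide` | $0\le i$ | $p:\pi(i,2n)$ | $p:\pi(i,2n)$ |
| `wrap` | $0\le i<2n$ | $p:\pi(i,2n)$ | $p:\pi(i+1,2n)$, $\ \mathit{res}:\theta_d$ |
| `link_j` | | $u:\theta_j$ | $\mathit{res}:\theta_d$ |
| `scan` | $0\le i$, $\ 0\le j\le n$ | $p:\pi(i,2n)$, $\ a:\iota(j/n)$ | |

An access to `p[i]` moves index $i$ of the type of $p$ to the auxiliary pointer, and the alias annotation moves it back.

In `main`, initialization gives $a,b:\theta(1)$ and $p:\pi(0,0)$, as `fill` requires. The later calls need only $p:\pi(0,2n)$, since $\iota(0)=\top$.

In `fill`, the first branch has $i<n$. Storing $a$ uses $\theta(1-i/n)=\theta_1+\theta(1-(i+1)/n)$. The second branch has $j<n$ and is symmetric. If the outer test is false, then $i+j=2n$.

In `wrap`, reading `p[i]` moves $\theta_1$ to $u$, and $a$ is stored at type $\top$. In `link_j`, the pointers $s$ and $t$ each own one new cell. The one through which $u$ is stored obtains type $\theta_{j+1}$, and the other is weakened to $\top$.

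In `hide`, the frame retains $x:\theta_d$ during the recursive call. The $d-1$ dereferences give a pointer of type $\theta_1$. Storing it turns $\pi(i+1,2n)$ into $\pi(i,2n)$.

In `scan`, reading `p[i]` gives $u:\theta_1$, which proves the assertion. The alias annotation uses $\iota(j/n)+\theta_1\preceq\iota((j+1)/n)+\top$. When $j+1=n$, the pointer $a$ has ownership 1, so the write is allowed.

These types work for $P_\infty$, with $n$ a variable. For $P_{n,d}$, fix $n$ in every precondition. Each ownership then becomes a finite case distinction over linear conditions, with values among $0,1/n,\dots,1$. ∎
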